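# Semidefinite programming clusters two Gaussians with unknown covariance from $d^2/4$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood clustering of a symmetric mixture of two Gaussians with a common unknown covariance is a Max-Cut problem. Its semidefinite relaxation, also known as discriminative clustering, has been observed to work once the number of samples $n$ is of the order of the squared dimension $d^2$. We prove that it works as soon as $n\ge(1/4+\varepsilon)d^2$. If the signal-to-noise ratio exceeds a constant, the signs of the top eigenvector of any optimal solution attain the Bayes error up to a constant factor and an additive term $O(d\log n/n)$. One further projection recovers all labels at the optimal signal-to-noise ratio $2\log n$. This replaces the polylogarithmic factor in the sample size of earlier efficient algorithms by the constant $1/4$. The order $d^2$ is necessary for the relaxation, and so is the constant, given the existence half of the ellipsoid fitting conjecture. The relaxation succeeds even though it is far from tight.

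## 1 Introduction

Most clustering methods compare data points in a fixed metric. When the clusters are elongated in unknown directions, the metric must be learned together with the labels. The basic model for this situation is a mixture of $N(\mu,\Sigma)$ and $N(-\mu,\Sigma)$ in $\mathbb R^d$, with both $\mu$ and $\Sigma$ unknown. Its difficulty is measured by $\mathrm{SNR}=\mu^\top\Sigma^{-1}\mu$.

Let $X\in\mathbb R^{n\times d}$ be the data matrix and $H$ the orthogonal projection onto its column space. Davis, Díaz and Wang [7] showed that maximum likelihood estimation of the labels is the problem

$$\max_{y\in\{-1,+1\}^n}\ y^\top Hy. \tag{1}$$

They proved that (1) attains the optimal error rate with $\tilde O(d)$ samples, and gave a spectral algorithm that does so with $d^2$ samples times a polylogarithmic factor. Related spectral methods, and evidence that efficient algorithms need about $d^2$ samples, appear in [9, 15]. Lattice methods need far fewer samples, but require exponentially small noise [8, 23].

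The standard way to approach (1) is its semidefinite programming (SDP) relaxation. This relaxation underlies the discriminative clustering method of Bach and Harchaoui [1]. Flammarion, Palaniappan and Bach [11] analyzed a closely related program and argued for the scaling $d=O(\sqrt n)$. The experiments in [7] also place the transition of the SDP near $n\approx d^2$. To our knowledge, no recovery guarantee for the SDP at this sample size has been proved.

Sharp guarantees are known for SDPs that cluster in a fixed metric [6, 10]. Their proofs show that the solution is equal or close to the planted matrix. That approach cannot work here. We will see that, at moderate SNR, the top eigenvalue of the solution accounts for only a fraction of order $\mathrm{SNR}/d$ of its trace.

The obstruction at small $n$ is geometric. If an ellipsoid passes through the noise coordinates of all the samples, then the SDP has an optimal solution that ignores the labels. Saunderson, Parrilo and Willsky [19] conjectured that such an ellipsoid exists up to $n\approx d^2/4$ and no further. Existence for $n\le cd^2$ was proved in [3, 13, 21], and Bandeira and Maillard [2] located the threshold $d^2/4$ for approximate fits with bounded axes. We also recall a 2026 preprint of Misiakiewicz and Wen [17] announcing the full conjecture. We have not checked it and use no result from it.

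**Contributions.** We prove that, for $n\ge(1/4+\varepsilon)d^2$ and SNR above a constant, rounding the top eigenvector of any optimal solution gives the Bayes error up to a constant factor and a vanishing additive term (Theorem 1). We deduce exact recovery at $\mathrm{SNR}\ge2\log n$ (Corollary 2), and show that the guarantee fails whenever the noise can be fitted by an ellipsoid (Corollary 1). Ruling out such fits controls the noise part of the solution only in Frobenius norm, which loses a factor $\sqrt d$. Our main technical result is a bound of the right order in operator norm, together with an estimate of the signal eigenvalue (Lemma 6).

## 2 Notation and problem formulation

For vectors in $\mathbb R^n$, indexed by samples, products and powers are entrywise and a scalar stands for a constant vector. We use the normalized quantities $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and $\|v\|_p=(\frac1n\sum_i|v_i|^p)^{1/p}$, with $\|v\|=\|v\|_2$. The usual Euclidean norm is $|\cdot|$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $Q$ is the standard Gaussian tail function.

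We fix $\alpha>1/4$, $A>2$ and $\delta\in(0,1)$. Throughout Sections 2 and 3, $d$ is large and
$$\alpha d^2\le n\le d^A .$$
Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha,A,\delta$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

**Problem definition.** The labels $y_1,\dots,y_n$ are independent uniform signs. Given the labels, the samples $x_i\sim N(y_i\mu,\Sigma)$ are independent, with $\Sigma\succ0$. The error of a labeling $\hat y$ is
$$\mathrm{err}(\hat y)=\min_\pm\tfrac1n\#\{i:\hat y_i\ne\pm y_i\}.$$
The Bayes classifier, which knows $\mu$ and $\Sigma$, has error probability $Q(\sqrt{\mathrm{SNR}})$.

**Canonical form.** The matrix $H$ does not change under an invertible linear map of the samples. With $\sigma=\mathrm{SNR}^{-1/2}\in(0,1]$, we may therefore assume that
$$x_i=(s_i,g_i),\qquad s_i=\frac{y_i(1+\sigma z_i)}{\sqrt{1+\sigma^2}},$$
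where $y_i$, $z_i\sim N(0,1)$ and $g_i\sim N(0,I_{d-1})$ are independent. Then $\mathbb Es_i^2=1$ and $\sigma^2\le\mathrm{Var}(s_i^2)\le6\sigma^2$.

**Remark 1.** Let $a_1,\dots,a_{n-d}$ be an orthonormal basis of $\ker X^\top$. Problem (1) minimizes $\sum_j(a_j^\top y)^2$. Its only information is thus a list of linear constraints that the true labels satisfy up to noise.

**Quadratic polynomials.** Write a symmetric matrix as $M=\begin{pmatrix}a&b^\top\\ b&B\end{pmatrix}$ with $a$ scalar. Let $\mathcal P$ be the space of polynomials
$$\varphi(x)=x^\top Mx-t=a(s^2-1)+2s\,b^\top g+(g^\top Bg-\mathrm{Tr}B)+(\mathrm{Tr}M-t).$$
The four terms are orthogonal in $L^2$, and each is subexponential at the scale of its own $L^2$ norm. Hence

$$\|\varphi\|_{L^2}^2=a^2\mathrm{Var}(s^2)+4|b|^2+2\|B\|_F^2+(\mathrm{Tr}M-t)^2,\qquad \mathbb P(|\varphi|>\tau\|\varphi\|_{L^2})\le2e^{-c\tau}. \tag{2}$$

We put $N(M)=\|x^\top Mx-1\|_{L^2}$ and $q(M)=(x_i^\top Mx_i)_{i\le n}$.

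**Regularity of the sample.** With high probability,

$$\max_i|s_i|\le\log d,\qquad \max_i\big||g_i|^2-d\big|\le\sqrt d\log d,\qquad\max_{i\ne j}|g_i^\top g_j|\le\sqrt d\log d, \tag{3}$$

$$\|s^2-1\|_4\lesssim\sigma,\quad\big\|(|g_i|^2-d)_i\big\|_4\lesssim\sqrt d,\quad\sup_{|v|=1}\|Xv\|_4\lesssim1,\quad\big\|\tfrac1nX^\top X-I\big\|_{\rm op}\lesssim\sqrt{d/n}. \tag{4}$$

Here (3) is a union bound, and the first two bounds in (4) follow from Chebyshev's inequality. The third follows from Chevet's inequality, $\mathbb E\sup_{|v|=1}(\sum_i(v^\top g_i)^4)^{1/4}\le(3n)^{1/4}+\sqrt d$, and Gaussian concentration. The last is the usual covariance estimate. These and the other standard inequalities used below can be found in [5, 22].

## 3 Recovery of the labels from the semidefinite relaxation

The relaxation of (1) is

$$\hat Y\in\arg\max_Y\ \mathrm{Tr}(HY)\quad\text{subject to}\quad Y_{ii}=1\ \ (i\le n),\qquad Y\succeq0. \tag{5}$$

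We first rewrite (5) as a problem over $d\times d$ matrices, as in [11]. Our aim will be to show that its solution has one large eigenvalue, in the direction $e_1$. Define
$$F(M)=\big\|\sqrt{q(M)}-1\big\|^2,\qquad M\succeq0.$$

**Lemma 1.** *For every solution $\hat Y$ of (5) there is a minimizer $\hat M$ of $F$ with the following property. If $\hat q=q(\hat M)$ has positive entries, then $\hat Y=\mathrm{diag}(\hat q)^{-1/2}X\hat MX^\top\mathrm{diag}(\hat q)^{-1/2}$.*

*Proof.* Write a feasible $Y$ as $UU^\top$, where $U$ has unit rows, and write $HU=XZ$. Then
$$n-\mathrm{Tr}(HY)=\|U-XZ\|_F^2\ge\sum_i(1-|Z^\top x_i|)^2=nF(ZZ^\top).$$
Conversely, given $M=ZZ^\top$, normalize the rows of $XZ$, replacing zero rows by arbitrary unit vectors. This gives a feasible $Y$ with $n-\mathrm{Tr}(HY)\le nF(M)$. At an optimum, therefore, $ZZ^\top$ minimizes $F$ and the displayed inequality is an equality. Equality forces row $i$ of $U$ to be $Z^\top x_i/|Z^\top x_i|$ whenever $Z^\top x_i\ne0$. ∎

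The next lemma is the only place where the constant $1/4$ is used. It is a robust form of the non-existence half of the ellipsoid fitting conjecture, and we claim no novelty for its method. The comparison with a Gaussian model follows [2, 18]. As we recall it, [17] also conditions on the large eigenvalues before making this comparison.

**Lemma 2.** *There is $c>0$ such that, with high probability, every $\varphi\in\mathcal P$ with $B\succeq0$ satisfies $|\varphi(x_i)|\ge c\|\varphi\|_{L^2}$ for at least $cn$ indices $i$.*

*Proof.* By splitting the sample into blocks, it suffices to treat $n=\lceil\alpha d^2\rceil$ with failure probability $e^{-cd^2}$. Let $\psi(t)=t^2/(1+t^2)$, which is $1$-Lipschitz with values in $[0,1]$. Since $\dim\mathcal P\le d^2$, symmetrization and contraction give

$$\mathbb E\sup_{\|\varphi\|_{L^2}\le1}\frac1n\sum_i|\varphi(x_i)|\le1+2\sqrt{d^2/n}\le5. \tag{6}$$

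Fix a small $\eta>0$ and let $k=\lceil\eta d\rceil$. A *head* consists of a $k$-dimensional subspace $U\subset\mathbb R^{d-1}$, a polynomial $\varphi_1\in\mathcal P$ depending only on $s$ and the projection of $g$ onto $U$, and a number $\varrho\in[0,1]$ with $\|\varphi_1\|_{L^2}^2+\varrho^2\ge1/2$. Let $\mathcal B$ be the set of matrices $B\succeq0$ on $U^\perp$ with $\sqrt2\|B\|_F=\varrho$ and $\|B\|_{\rm op}\le k^{-1/2}$. Put
$$Z=\min_{B\in\mathcal B}\frac1n\sum_i\psi\big(t_i+\mathrm{Tr}(BA_i)\big),\qquad t_i=\varphi_1(x_i),$$
where $A_i$ is the restriction of $g_ig_i^\top-I$ to $U^\perp$. The $A_i$ are independent of the $t_i$. Let $Z'$ be the same minimum with the $A_i$ replaced by independent centered Gaussian matrices having the same covariance.

*Step 1: the Gaussian model.* We use Gordon's inequality [12, 20] in the following form. If $S$ is a compact subset of a sphere of radius $\varrho$, and $\Gamma,\gamma,\gamma'$ have independent standard Gaussian entries, then for every fixed vector $t$,
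$$\mathbb E\min_{v\in S}|t+\Gamma v|\ge\mathbb E|t+\varrho\gamma|-\mathbb E\max_{v\in S}v^\top\gamma' .$$
Take $S=\sqrt2\,\mathcal B$. The positive part of a standard Gaussian symmetric matrix carries half of its expected squared norm, so the last term is at most $\varrho d/2$. Since $\alpha>1/4$, there is $\epsilon_0>0$ with $d/2\le(1-\epsilon_0)^{3/2}\sqrt n$. For an index set $I$ with $|I|\ge(1-\epsilon_0)n$, conditionally on $t$, we get
$$\mathbb E\min_{B\in\mathcal B}\big|(t_i+\mathrm{Tr}(BA_i))_{i\in I}\big|\ge\epsilon_0\sqrt{|t_I|^2+\varrho^2|I|}-1 .$$

By (2) and the Paley–Zygmund inequality, with high probability a constant fraction of the $|t_i|$ are at least $\|\varphi_1\|_{L^2}/2$. So there is $c_2>0$ such that, for all small $\epsilon$, the right side is at least $2c_2\sqrt n$ whenever $|I|\ge(1-\epsilon)n$. By Gaussian concentration, the minimum is below $c_2\sqrt n$ with probability at most $e^{-c_2^2n/2}$.

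Choose $\epsilon$ so that there are at most $e^{c_2^2n/4}$ such sets $I$. Then with high probability every $B$ gives more than $\epsilon n$ entries of size at least $c_2$. Thus $\mathbb EZ'\ge5c_*$, where $c_*>0$ depends only on $\alpha$.

*Step 2: replacing the Gaussian matrices.* Let $\mathcal N\subset\mathcal B$ be an $\epsilon'$-net in Frobenius norm, so that $\log|\mathcal N|\le C_{\epsilon'}n$. By (6), restricting to $\mathcal N$ raises $\mathbb EZ$ by at most $10\epsilon'$. The minimum over $\mathcal N$ is within $C_{\epsilon'}/\vartheta$ of
$$\Phi=-\frac1{\vartheta n}\log\sum_{B\in\mathcal N}\exp\Big(-\vartheta\sum_i\psi(t_i+\mathrm{Tr}(BA_i))\Big).$$
Fix $\epsilon'$ small and then $\vartheta$ large. Replace the $A_i$ by their Gaussian versions one at a time. At step $i$, the change in $-\vartheta n\,\mathbb E\Phi$ is the change in
$$\mathbb E\log\int e^{-\vartheta\psi(t_i+\mathrm{Tr}(BA_i))}\,\nu(dB),$$
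where $\nu$ is a probability measure on $\mathcal N$ independent of $A_i$.

The integral lies in $[e^{-\vartheta},1]$, where the logarithm is a uniform limit of polynomials. It is therefore enough to compare $\mathbb E\prod_{j\le l}e^{-\vartheta\psi(t+\mathrm{Tr}(B_jA_i))}$ in the two models, for fixed $l$, uniformly in $t$ and $B_1,\dots,B_l\in\mathcal B$. Any fixed linear combination of the $B_j$ has bounded Frobenius norm and vanishing operator norm. Along any subsequence on which the covariances converge, the Lindeberg central limit theorem and the Cramér–Wold device give $(\mathrm{Tr}(B_jA_i))_{j\le l}$ the same limit in both models. The test functions are uniformly bounded and Lipschitz, so the difference is $o(1)$ uniformly.

Each replacement thus changes $\mathbb E\Phi$ by $o(1/n)$. Hence $\mathbb EZ\ge4c_*$ for large $d$. By the bounded differences inequality, $\mathbb P(Z<3c_*)\le e^{-2c_*^2n}$.

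*Step 3: a union bound over heads.* Let $\|\varphi\|_{L^2}=1$ and $B\succeq0$. Write $B=B_1+B_2$, where $B_1$ contains the top $k-1$ eigenpairs, so that $\|B_2\|_{\rm op}\le k^{-1/2}$. Take a $k$-dimensional subspace containing these eigenvectors and $b$. Its projection is within $\eta$, in operator norm, of a projection $\Pi'$ from a fixed family of size $(C/\eta)^{kd}$.

Replace $b$, $B_1$, $B_2$ by $\Pi'b$, $\Pi'B_1\Pi'$, $(I-\Pi')B_2(I-\Pi')$. Since $B_2$ has rank at most one on the chosen subspace, this moves $\varphi$ by $O(\eta+k^{-1/2})$ in $L^2$. Next round $\varphi_1$ to an $\eta$-net, and scale the last matrix down so that $\varrho$ is a multiple of $\eta$. This uses at most $\exp(C\eta\log(1/\eta)d^2)$ heads, and moves $\varphi$ by $O(\eta)$ in total.

By (6) and bounded differences, outside an event of probability $e^{-2\eta^2n}$, every such move changes $\frac1n\sum_i\psi(\varphi(x_i))$ by $O(\eta)$. For small enough $\eta$, a union bound gives $\frac1n\sum_i\psi(\varphi(x_i))\ge2c_*$ for all $\varphi$. Hence $|\varphi(x_i)|\ge\sqrt{c_*}$ for at least $c_*n$ indices. ∎

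For a minimizer $\hat M$ of $F$, write $\hat a,\hat b,\hat B$ for its blocks, $\hat q=q(\hat M)$, and $\hat\rho=2(\hat q^{-1/2}-1)$. The vector $\hat\rho$ is the dual solution. It is close to the residual $1-\hat q$.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which (3) and (4) hold and every minimizer satisfies*

$$N(\hat M)\lesssim d^{-1/2},\qquad\|\hat q-1\|_4\lesssim d^{-1/2},\qquad\|\hat q-1\|_\infty\le d^{-1/3}, \tag{7}$$

$$\langle\hat\rho,q(M)\rangle\le0\ \ \text{for all }M\succeq0,\qquad\langle\hat\rho,\hat q\rangle=0,\qquad N(\hat M)^2\lesssim\langle\hat\rho,1\rangle\lesssim1/d. \tag{8}$$

*Proof.* The matrix $\mathrm{diag}(0,I/(d-1))$ has $F\lesssim1/d$ by (4). Lemma 2 gives $F(M)\gtrsim\min(N(M)^2,1)$. Hence $N(\hat M)\lesssim d^{-1/2}$.

Let $M^{(i)}$ be the minimizer of least Frobenius norm when sample $i$ is omitted. On the same event, the same argument gives $N(M^{(i)})\le Cd^{-1/2}$ for all $i$. Adding the optimality inequalities of $\hat M$ and $M^{(i)}$ shows that
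$$|\sqrt{\hat q_i}-1|\le\big|(x_i^\top M^{(i)}x_i)^{1/2}-1\big|\le|x_i^\top M^{(i)}x_i-1| .$$
The matrix $M^{(i)}$ is independent of $x_i$. By (2), the right side times the indicator of $\{N(M^{(i)})\le Cd^{-1/2}\}$ is subexponential at scale $d^{-1/2}$. A union bound gives the last estimate in (7). Markov's inequality gives the middle one with failure probability $\delta/4$.

All $\hat q_i$ are positive, so $F$ is differentiable at $\hat M$. The first two claims in (8) are the optimality conditions over a cone. Finally, $\hat\rho=1-\hat q+O((1-\hat q)^2)$, so $\langle\hat\rho,1\rangle=\langle\hat\rho,1-\hat q\rangle\asymp\|1-\hat q\|^2$. Lemma 2 and (7) complete the proof. ∎

**Remark 2.** Lemma 3 gives $\|\hat B\|_F\lesssim d^{-1/2}$, whereas $\hat a$ will turn out to be of order $\mathrm{SNR}/d$. We need $\|\hat B\|_{\rm op}\lesssim1/d$. Strong convexity cannot supply this, because $q$ has a kernel when $n<d(d+1)/2$. Instead we remove two directions from the data and optimize over the rest. The lengths of the remaining vectors act as fresh noise, and averaging over them makes the optimal value curved in the removed variables. The separation of lengths from directions comes from work on ellipsoid fitting [3, 14]. Measuring the divergence of a projection by integration by parts is the degrees-of-freedom method of [16].

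**Definition 1 (Removing two directions).** Fix a unit vector $u\in\mathbb R^{d-1}$ and let $m=d-2$. Write
$$g_i=\zeta_iu+R_i\omega_i,\qquad\omega_i\perp u,\quad|\omega_i|=\sqrt m,\quad R_i\ge0 .$$
The variables $s_i,\zeta_i,R_i,\omega_i$ are independent. Put $r=R^2$ and $\xi=2(\mathbb ER_1-R)$. Let $\Pi$ be the projection of $\mathbb R^d$ onto the orthogonal complement of $e_1$ and $(0,u)$.

A symmetric matrix $\Theta$ with $\Pi\Theta\Pi=0$ has coordinates $\theta_1,\theta_2,\theta_3\in\mathbb R$ and $b_1,b_2\perp u$. In these coordinates $q(\Theta)-\mathrm{Tr}\,\Theta=h'+Rh''$, where
$$h'_i=\theta_1(s_i^2-1)+2\theta_2s_i\zeta_i+\theta_3(\zeta_i^2-1),\qquad h''_i=2(s_ib_1+\zeta_ib_2)^\top\omega_i .$$
Let $h=h(\Theta)=h'+h''$, which does not depend on $R$, and define
$$|\Theta|^2=\mathbb Eh_i^2=\theta_1^2\mathrm{Var}(s^2)+4\theta_2^2+2\theta_3^2+4|b_1|^2+4|b_2|^2 .$$

Choose $C_0$ so that $2\|\hat\rho\|_4\le C_0d^{-1/2}$ on $\mathcal E$, and set
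$$\mathcal C=\{(\omega_i^\top B\omega_i)_i:B\succeq0\},\qquad\mathcal D=\{\rho:\langle\rho,p\rangle\le0\ \ \forall p\in\mathcal C,\ \ \|\rho\|_4\le C_0d^{-1/2},\ \ \|\rho\|_\infty\le d^{-1/4}\}.$$
These sets depend only on $\omega$. Note that $1\in\mathcal C$ and $0\in\mathcal D$. Let $P$ be the metric projection onto the convex set $\mathcal D$, and put
$$V(w)=\max_{\rho\in\mathcal D}\big(2\langle\rho,w\rangle-\|\rho\|^2\big),\qquad D_w(h)=V(w-h)-V(w)+2\langle P(w),h\rangle .$$

The function $V$ is convex with gradient $2P$, and $P$ is monotone and $1$-Lipschitz. The following properties are immediate.

- **(V1)** For $\rho\in\mathcal D$ and $p\in\mathcal C$, we have $2\langle\rho,w\rangle-\|\rho\|^2+\|P(w)-\rho\|^2\le V(w)\le\|w-p\|^2$.
- **(V2)** In the norm $\|\cdot\|_1$, $V$ is $2d^{-1/4}$-Lipschitz and $D_w$ is $4d^{-1/4}$-Lipschitz.
- **(V3)** As functions of $w$, $V(w-h)-V(w)$ is $2\|h\|$-Lipschitz and $D_w(h)$ is $4\|h\|$-Lipschitz.
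- **(V4)** $D_w$ is convex and nonnegative, vanishes at $0$, and has a $2$-Lipschitz gradient. Hence $\sqrt{D_w}$ is $1$-Lipschitz. The same holds for any average of $D_w$ over $w$.

We also record some bounds that hold on $\mathcal E$ for every $u$. Let $J=\{i:\zeta_i^2>d^{3/4}\}$. By (3) and Gershgorin's theorem, $\sum_{i\in I}\zeta_i^2\le2d$ whenever $|I|\le d^{1/3}$. Since $r_i=(|g_i|^2-\zeta_i^2)/m$, it follows that

$$|J|\le2d^{1/4},\qquad\sum_{i\in J}(s_i^2+\zeta_i^2)\le3d,\qquad r\le2,\qquad|r_i-1|\le2d^{-1/4}\ \ (i\notin J). \tag{9}$$

Moreover,

$$\|r-1\|_4\lesssim d^{-1/2},\qquad\|1-r-\xi\|\lesssim1/d,\qquad\|h'\|+\|h''\|\lesssim|\Theta|. \tag{10}$$

The first bound uses (4) and $\|\zeta^2\|_4\le\|\zeta\|_\infty\|\zeta\|_4\lesssim\sqrt d$. The second uses $1-r-\xi=2(1-\mathbb ER_1)-(1-R)^2$, together with $0\le1-\mathbb ER_1\le1/m$ and $|1-R|\le|1-r|$. For the third, (4) bounds $\|h'\|$ and $\|Rh''\|$. Outside $J$ we have $R_i\ge1/2$, while (9) gives $\sum_{i\in J}(h_i'')^2\lesssim d^2|\Theta|^2$.

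The next lemma expresses the optimality of $\hat M$ in terms of $V$.

**Lemma 4.** *Assume $\mathcal E$ holds, $\hat a\le d^{-1/4}$ and $u^\top\hat Bu\ge\|\hat B\|_{\rm op}/2$. For $a_0\in\{0,\hat a\}$ put*
$$\beta=1-\hat a-u^\top\hat Bu,\qquad\Theta=\hat M-\Pi\hat M\Pi-a_0e_1e_1^\top,\qquad w=\beta(1+\xi)-a_0(s^2-1).$$
*Then $\beta\in[1/2,1]$, $\langle\hat\rho,1\rangle\gtrsim1/d$, and $\|P(\beta(1+\xi))\|\ge c_1d^{-1/2}$ for a constant $c_1>0$. Furthermore, with $h=h(\Theta)$,*
$$V(w-h)-V(w)+\tfrac13\|P(w)-\hat\rho\|^2\le C\varepsilon(\Theta),\qquad\varepsilon(\Theta)=\frac1{d^2}+\frac{|\Theta|+|\mathrm{Tr}\,\Theta|}d+\frac{|\Theta|^2}{d^{1/4}} .$$

*Proof.* By (2) and (7), $\beta\in[1/2,1]$ and $\mathrm{Tr}\hat B\ge1/2$. Thus $N(\hat M)^2\gtrsim1/d$, and (8) gives $\langle\hat\rho,1\rangle\gtrsim1/d$.

Let $\rho=r\hat\rho$. By (7), (8) and (9), $\rho\in\mathcal D$. Put $w_0=\beta(1+\xi)$. By (10), $\|r(1+\xi)-1\|\lesssim1/d$, so $\langle\rho,w_0\rangle\gtrsim1/d$. Testing with a small constant multiple of $\rho$ gives $V(w_0)\gtrsim1/d$. On the other hand, $\langle P(w_0),1\rangle\le0$ gives $V(w_0)\le2\|P(w_0)\|\|\xi\|$, and $\|\xi\|\lesssim d^{-1/2}$. This proves the lower bound on $\|P(w_0)\|$.

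Now put $p_i=\omega_i^\top\hat B\omega_i$, $f=a_0(s^2-1)$ and $\bar h=h'+Rh''$. Then $p\in\mathcal C$ and

$$\hat q=rp+a_0s^2+\bar h+\mathrm{Tr}\,\Theta,\qquad\text{that is,}\qquad1-\hat q=\beta-rp-f-\bar h. \tag{11}$$

Let $e=\rho+p+h-w$. By (11),
$$e=\big[\rho-(1-\hat q)\big]+(1-R)h''+\beta(1-r-\xi)+(1-r)(p-\beta),$$
$$r(p-\beta)=\beta(1-r)-(1-\hat q)-f-\bar h .$$
Split $e=e'+e''$, with $e'$ supported outside $J$ and $e''$ supported on $J$.

The vectors $1-r$, $1-\hat q$, $\hat\rho$ and $f$ all have $\|\cdot\|_4\lesssim d^{-1/2}$. For $f$ this uses $\sigma\hat a\le N(\hat M)$. Hölder's inequality, (9) and (10) therefore give
$$\|e'\|\lesssim1/d+d^{-1/4}|\Theta| .$$
The choice of $u$ gives $\|\hat B\|_{\rm op}\lesssim|\Theta|$, so $p_i+|h''_i|\lesssim d|\Theta|$ for every $i$. Hence $|e_i|\lesssim1+d|\Theta|$, and
$$d^{-1/4}\|e''\|_1\lesssim(1+d|\Theta|)/n\lesssim\varepsilon(\Theta).$$

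Let $w'=w+e'=\rho+p+h-e''$. By (V1) and (V2),
$$V(w'-h)\le\|\rho\|^2+C\varepsilon(\Theta),\qquad V(w')\ge\|\rho\|^2+2\langle\rho,p+h\rangle+\|P(w')-\rho\|^2-C\varepsilon(\Theta).$$
By (11), (8) and Hölder's inequality,
$$\langle\rho,p+h\rangle=-a_0\langle\hat\rho,s^2\rangle-\langle\hat\rho,1\rangle\mathrm{Tr}\,\Theta+\big\langle\hat\rho,(r-1)h'+(R-1)Rh''\big\rangle\ge-C\varepsilon(\Theta).$$
Thus $V(w'-h)-V(w')+\|P(w')-\rho\|^2\le C\varepsilon(\Theta)$. To finish, replace $w'$ by $w$ using (V3), and use
$$\|P(w)-\hat\rho\|\le\|P(w')-\rho\|+\|e'\|+C/d .$$
Both $\|e'\|\|h\|$ and $\|e'\|^2$ are $O(\varepsilon(\Theta))$. ∎

We next prove a lower bound on the same quantity. Call $(\beta,a_0,\Theta)$ *admissible* if $\beta\in[1/2,1]$, $\Pi\Theta\Pi=0$, and one of the following holds:

- $a_0=0$;
- $0<a_0\le1$, $\sigma a_0\le d^{-3/5}$ and $\theta_1=0$.

**Lemma 5.** *There is a constant $K_0$ with the following property. For each fixed $u$, on $\mathcal E$ and outside an event of probability $e^{-3d}$, every admissible triple satisfies, with $w=\beta(1+\xi)-a_0(s^2-1)$:*

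*(a) $|\langle P(w),h(\Theta)\rangle|\lesssim|\Theta|/d$.*

*(b) If $\|P(\beta(1+\xi))\|\ge c_1d^{-1/2}$ and $|\Theta|\ge K_0/d$, then $D_w(h(\Theta))\gtrsim|\Theta|\min(|\Theta|,d^{-3/5})$.*

*Proof.* First fix the triple, with $\ell=|\Theta|\in[K_0/d,d^{-3/5}]$. Call an event *negligible* if its probability is at most $e^{-Ld}$. The constant $L$ is chosen in Step 5.

Let $\mathcal G$ be generated by $\omega$ if $a_0=0$, and by $\omega$ and $(|s_i|)_i$ otherwise. Then $P$ and $f=a_0(s^2-1)$ are $\mathcal G$-measurable. Given $\mathcal G$, the $h_i$ are independent, centered and independent of $\xi$. The vector $\xi$ is distributed as a $2/\sqrt m$-Lipschitz image of a standard Gaussian vector. So for any function $G$ that is $1$-Lipschitz in $\|\cdot\|$,

$$\mathbb P_\xi\big(|G(\xi)-\mathbb E_\xi G|>t\big)\le2e^{-mnt^2/8}. \tag{12}$$

*Step 1: truncation.* Let $T=d^{1/20}$. Clip $h_i$ to $[-T\ell,T\ell]$ and subtract the conditional mean. Call the result $\tilde h_i$, and let $\nu_i=\mathrm{Var}(\tilde h_i\mid\mathcal G)$.

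The variable $h_i/\ell$ is subexponential. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb Ee^{c|h_i-\tilde h_i|/\ell}\le1+Ce^{-cT}\le1+1/n$. Also $\mathbb E\tilde h_i^2\le\ell^2$, $\mathbb E\nu_i^2\lesssim\ell^4$ and $n/T^8\gg d$. By Markov's and Hoeffding's inequalities, outside a negligible event,

$$\|h-\tilde h\|_1\le CL\ell/d,\qquad\|\tilde h\|\le2\ell,\qquad\|\nu\|\le C\ell^2. \tag{13}$$

When $a_0=0$, the conditional variance of $h_i$ is
$$\theta_1^2\mathrm{Var}(s^2)+4\theta_2^2+2\theta_3^2+4(b_1^\top\omega_i)^2+4(b_2^\top\omega_i)^2.$$
When $a_0>0$, the first term vanishes and the second and fourth are multiplied by $s_i^2$. Both $s_i$ and the one-dimensional marginals of $\omega_i$ have uniformly bounded densities near zero, and $\mathbb E(h_i-\tilde h_i)^2=o(\ell^2)$. Hence for every $\kappa>0$ there is $c(\kappa)>0$ with $\mathbb P(\nu_i<c(\kappa)\ell^2)\le\kappa/4$. Outside a negligible event,

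$$\nu_i\ge c(\kappa)\ell^2\quad\text{for all but at most }\kappa n/2\text{ indices}. \tag{14}$$

*Step 2: the linear term.* Given $\mathcal G$ and $\xi$, the quantity $\langle P(w),\tilde h\rangle$ is a sum of independent centered terms. Since $P(w)\in\mathcal D$, each term is at most $\ell/n$ in size. The variance is at most $\|P(w)\|_4^2\|\nu\|/n\lesssim\ell^2/(nd)$. Bernstein's inequality and (13) give $|\langle P(w),h\rangle|\le CL\ell/d$ outside a negligible event.

*Step 3: curvature from the lengths.* Suppose that $\|P(\beta(1+\xi))\|\ge c_1d^{-1/2}/2$. By (12) and (4), after discarding a negligible event we may assume the $\mathcal G$-measurable conditions
$$\mathbb E_\xi\|P(\beta(1+\xi))\|\ge c_1d^{-1/2}/3,\qquad\|f\|\lesssim d^{-3/5}.$$
For a fixed vector $v$, let
$$w_v=\beta(1+\xi)-v,\qquad\bar P(v)=\mathbb E_\xi P(w_v),\qquad\kappa_i(v)=-\partial_i\bar P_i(v).$$
The coordinate $P_i$ is nondecreasing and $1$-Lipschitz in its $i$-th argument, so $0\le\kappa_i\le1$.

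The density of $R_i$ is proportional to $R^{m-1}e^{-mR^2/2}$. Thus $\xi_i$ has a density $e^{-W}$ with $W''\ge m/4$, $\mathbb EW'=0$ and $\mathbb E(W')^2=\mathbb EW''\le m$. Integration by parts gives
$$\beta\kappa_i(v)=\mathbb E_\xi[W'(\xi_i)P_i(w_v)]\ge\frac m4\,\mathbb E_\xi[\xi_iP_i(w_v)].$$
The inequality holds because $W'(\xi_i)-m\xi_i/4$ is centered and nondecreasing in $\xi_i$, and $P_i(w_v)$ is also nondecreasing in $\xi_i$. The identity shows that $\kappa_i$ is $2\sqrt d$-Lipschitz in $v_i$.

Since $0\in\mathcal D$ and $1\in\mathcal C$, we have $\langle w_v,P(w_v)\rangle\ge\|P(w_v)\|^2$ and $\langle1,P(w_v)\rangle\le0$. Therefore
$$\langle\beta\xi,P(w_v)\rangle\ge\|P(w_v)\|^2-C_0d^{-1/2}\|v\| .$$
Taking expectations, we find a constant $\kappa>0$ such that

$$\frac1n\sum_i\kappa_i(v)\ge\kappa\qquad\text{whenever }\|v\|\le3d^{-11/20}. \tag{15}$$

*Step 4: the quadratic term.* Let $\bar D=\mathbb E_\xi D_w$. Then
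$$\bar D(\tilde h)=2\int_0^1\big\langle\bar P(f)-\bar P(f+t\tilde h),\tilde h\big\rangle\,dt .$$
Take expectations given $\mathcal G$. Let $\tilde h^{(i)}$ be $\tilde h$ with its $i$-th entry set to zero. Since $\tilde h_i$ is centered and independent of $\tilde h^{(i)}$, the $i$-th term of the integrand has expectation
$$\mathbb E\big[\tilde h_i\big(\bar P_i(f+t\tilde h^{(i)})-\bar P_i(f+t\tilde h)\big)\big]\ge t\nu_i\big(\mathbb E\kappa_i(f+t\tilde h)-C\sqrt d\,T\ell\big)_+ .$$
Here $\sqrt d\,T\ell\le d^{-1/20}$, and $\|f+t\tilde h\|\le3d^{-11/20}$ always. So (14) and (15) give $\mathbb E[\bar D(\tilde h)\mid\mathcal G]\gtrsim\ell^2$.

Talagrand's inequality [5, Theorem 7.12] states that a $1$-Lipschitz function with convex sublevel sets, of independent variables in $[0,1]$, deviates from its median by more than $t$ with probability at most $4e^{-t^2/4}$. By (V4) it applies to $\sqrt{\bar D(\tilde h)}$, whose fluctuations are therefore subgaussian at scale $T\ell/\sqrt n$. Hence $\bar D(\tilde h)\gtrsim\ell^2$ outside a negligible event.

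Now condition on $\tilde h$ and use (V3), (12) and (13). We get $D_w(\tilde h)\ge\bar D(\tilde h)/2$ except with probability $2e^{-cmn\ell^2}\le2e^{-c'K_0^2d}$. This is negligible if $K_0$ is large in terms of $L$. Finally, (V2) and (13) give $|D_w(h)-D_w(\tilde h)|=o(\ell^2)$. Thus $D_w(h)\ge c_3\ell^2$, where $c_3>0$ does not depend on $L$ or $K_0$.

*Step 5: uniformity.* Apply Steps 1 to 4 with $\beta$ and $a_0$ on grids of spacing $1/d$, with $\ell$ of the form $2^jK_0/d$, and with $\Theta/\ell$ in an $\eta$-net of the unit sphere of the relevant space. That space has dimension at most $2d$.

By (10) and (V4), a sufficiently small constant $\eta\le1/2$ extends the bound $D_w(h)\gtrsim\ell^2$ to the whole sphere $|\Theta|=\ell$. This $\eta$ does not depend on $L$. There are at most $\mathrm{poly}(d)(3/\eta)^{2d}$ cases, so we can choose $L$, and then $K_0$, to make the total failure probability at most $e^{-3d}$.

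On the grids, (a) follows by linearity. For (b), take the largest scale $\ell\le|\Theta|$ and use convexity of $D_w$. Rounding $\beta$ and $a_0$ down to the grids moves $w$ by $O(1/d)$. By (V3) and the Lipschitz property of $P$, this changes the quantities in (a) and (b) by $O(|\Theta|/d)$, which is absorbed when $K_0$ is large. ∎

Together, the last two lemmas determine the shape of the minimizer.

**Lemma 6.** *There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and with probability at least $1-\delta$, the event $\mathcal E$ holds and every minimizer with $\hat a\le d^{-1/4}$ satisfies*
$$|\hat b|+\|\hat B\|_{\rm op}\lesssim\frac1d,\qquad\hat a\asymp\frac1{\sigma^2d}.$$

*Proof.* Apply Lemma 5 to each $u$ in a $1/4$-net of the sphere, of size at most $9^d$. Some $u$ in the net satisfies $u^\top\hat Bu\ge\|\hat B\|_{\rm op}/2$. Whenever the triple in Lemma 4 is admissible, that lemma and Lemma 5(a) give

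$$D_w(h(\Theta))+\tfrac13\|P(w)-\hat\rho\|^2\lesssim\varepsilon(\Theta). \tag{16}$$

First take $a_0=0$. Then $|\Theta|\le N(\hat M)\lesssim d^{-1/2}$ and $|\mathrm{Tr}\,\Theta|\le\hat a+|\Theta|$. If $|\Theta|\ge d^{-3/5}$, then (16) and Lemma 5(b) would give
$$d^{-3/5}|\Theta|\lesssim d^{-5/4}+d^{-3/4}|\Theta|,$$
which is false for large $d$. Hence $|\Theta|<d^{-3/5}$, and the same two bounds give $|\Theta|^2\lesssim d^{-2}+\hat a/d$. Since $\sigma\hat a\le|\Theta|$, we obtain
$$\sigma\hat a\le d^{-3/5},\qquad\hat a\lesssim1/(\sigma^2d).$$

The choice $a_0=\hat a$ is therefore admissible. The new $\Theta$ has $|\Theta|\le d^{-3/5}$ and $|\mathrm{Tr}\,\Theta|\le|\Theta|$. Now (16) and Lemma 5(b) give $|\Theta|\lesssim1/d$, which bounds $|\hat b|$ and $\|\hat B\|_{\rm op}$. Substituting back into (16) gives $\|P(w)-\hat\rho\|\lesssim1/d$. With $w_0=\beta(1+\xi)$, it follows that
$$\|P(w_0)-\hat\rho\|\lesssim1/d+\sigma\hat a .$$

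Finally, (8) with $M=e_1e_1^\top$ gives $\langle\hat\rho,1\rangle\le-\langle\hat\rho,s^2-1\rangle$. Lemma 5(a) with $a_0=0$ and $\Theta=e_1e_1^\top$ gives $|\langle P(w_0),s^2-1\rangle|\lesssim\sigma/d$. Therefore
$$\frac1d\lesssim\langle\hat\rho,1\rangle\lesssim\frac\sigma d+\sigma\Big(\frac1d+\sigma\hat a\Big).$$
For small enough $\sigma_0$ this forces $\hat a\gtrsim1/(\sigma^2d)$. ∎

We can now prove the main result.

**Theorem 1.** *For every $\alpha>1/4$, $A>2$ and $\delta\in(0,1)$ there are $K$ and $d_0$ with the following property. Let $d\ge d_0$, $\alpha d^2\le n\le d^A$ and $\mathrm{SNR}\ge K$. With probability at least $1-\delta$, every solution $\hat Y$ of (5) and every top eigenvector $\hat v$ of $\hat Y$ satisfy*
$$\mathrm{err}(\mathrm{sgn}\,\hat v)\le K\,Q\big(\sqrt{\mathrm{SNR}}\big)+K\,\frac{d\log n}n .$$
*If in addition $\mathrm{SNR}\le\sqrt d/K$, then*
$$\frac{\mathrm{SNR}}{Kd}\le\frac{\lambda_1(\hat Y)}n\le\frac{K\,\mathrm{SNR}}d,\qquad\frac{\lambda_2(\hat Y)}n\le\frac Kd .$$

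*Proof.* Take $\hat M$ from Lemma 1 and let $S=\frac1nX^\top\mathrm{diag}(\hat q)^{-1}X$. By (4) and (7), $I/2\preceq S\preceq2I$. The nonzero eigenvalues of $\hat Y/n$ are those of $S^{1/2}\hat MS^{1/2}$, so they are within a factor $2$ of those of $\hat M$.

By (7), $\sigma\hat a\lesssim d^{-1/2}$. Hence $\mathrm{SNR}\le\sqrt d/K$ implies $\hat a\le d^{-1/4}$ for large $K$. The eigenvalue bounds then follow from Lemma 6 and $\lambda_2(\hat M)\le\|\hat B\|_{\rm op}$.

For the error bound, let $\lambda=\lambda_1(\hat Y)/n\ge\hat a/2$. The eigenvector has the form $\hat v=\mathrm{diag}(\hat q)^{-1/2}X\pi$ with $\hat MS\pi=\lambda\pi$. Thus $\mathrm{sgn}\,\hat v_i=\mathrm{sgn}(x_i^\top\pi)$. Writing $\pi=(\pi_1,\pi_\perp)$, the eigenvalue equation gives
$$|\pi_\perp|\le4\,\frac{|\hat b|+\|\hat B\|_{\rm op}}{\hat a}\,|\pi| .$$
Choose the global sign so that $\pi_1\ge0$, and let $t=|\pi_\perp|/\pi_1$. The error probability of this linear classifier on a fresh sample is at most $Q((\sigma^2+2t^2)^{-1/2})$. There are two cases.

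- If $\hat a\le d^{-1/4}$, then $t\lesssim\sigma^2$ by Lemma 6. The error probability is at most $Q(1/\sigma-C\sigma)\lesssim Q(1/\sigma)$.
- If $\hat a>d^{-1/4}$, then (7) gives $t\lesssim d^{-1/4}$ and $\sigma\lesssim d^{-1/4}$. The error probability is at most $e^{-c\sqrt d}\le1/n$.

By the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1], with high probability every linear classifier has sample error at most twice its error probability plus $Cd\log n/n$. Using Lemma 6 with $\delta/2$ in place of $\delta$ completes the proof. ∎

## 4 Discussion

The spectral algorithm of [7] attains the optimal error exponent with $d^2$ samples times a polylogarithmic factor. Theorem 1 needs $(1/4+\varepsilon)d^2$ samples, and its leading term is a constant multiple of the Bayes error itself. We know of no polynomial-time guarantee at this sample size outside the regime of exponentially small noise.

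The eigenvalue bounds show why an argument through tightness cannot work. For $K\le\mathrm{SNR}\le\sqrt d/K$, the solution has rank of order $d$, and $y^\top\hat Yy/n^2\lesssim\mathrm{SNR}/d\to0$. The labels are carried by an eigenvalue that accounts for a vanishing part of the trace but still stands apart from the others.

### 4.1 On the constant $1/4$

The converse rests on the following known result.

**Theorem 2 ([3, 13, 21]).** *There is an absolute constant $c>0$ such that the following holds with high probability. If $n\le cd^2$ and $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^{d-1}$, then some $B\succeq0$ satisfies $g_i^\top Bg_i=1$ for all $i$.*

**Corollary 1.** *Let $n\to\infty$ along any sequence for which such a $B$ exists with high probability, in particular $n\le cd^2$. Then, for every SNR, with high probability (5) has an optimal solution with a top eigenvector whose signs have error $1/2-o(1)$.*

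*Proof.* Let $G$ have rows $g_i^\top$, and let $B$ be the fitting matrix of least Frobenius norm. The matrix $Y=GBG^\top$ is feasible, and its range lies in the column space of $X$. So $\mathrm{Tr}(HY)=n$, which is the largest possible value. A top eigenvector chosen as a function of $Y$ is independent of $y$, and Hoeffding's inequality gives the claim. ∎

The order $d^2$ in Theorem 1 is therefore optimal unconditionally. The constant $1/4$ is optimal given the existence half of the ellipsoid fitting conjecture, which we do not prove here.

### 4.2 Exact recovery

The additive term in Theorem 1 allows $O(d\log n)$ mistakes. One step of the projected power iteration of [7] removes them.

**Corollary 2.** *Let $\alpha>1/4$, $\alpha d^2\le n\le d^A$ and $\mathrm{SNR}\ge2\log n$. With $\hat y=\mathrm{sgn}\,\hat v$, we have $\mathrm{sgn}(H\hat y)=\pm y$ with high probability.*

*Proof.* Fix $\delta$. By Theorem 1, with probability at least $1-\delta$ and up to a global sign, $\hat y$ differs from $y$ in $O(d\log n)$ places. Let $\gamma=(1+\sigma^2)^{-1/2}$ and $\eta=y-\gamma s$, so that $\mathbb E[\eta_ix_i]=0$. Since $Hs=s$,
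$$H\hat y=\gamma s+H\eta+H(\hat y-y).$$

Put $\pi^{(i)}=(\frac1nX^\top X)^{-1}x_i$, so that $|\pi^{(i)}|\lesssim\sqrt d$. By (4) and Hölder's inequality,
$$|(H(\hat y-y))_i|=|\langle X\pi^{(i)},\hat y-y\rangle|\lesssim\sqrt d\,(d\log n/n)^{3/4}\lesssim d^{-1/4}\log d .$$

Let $v=X^\top\eta/n$. Since $\mathbb E|v|^2\lesssim d/n$, with high probability $|v|\le d^{-1/2}\log d$. By (4), $(H\eta)_i=x_i^\top v+O(|v|)$. The vector $v-\eta_ix_i/n$ is independent of the subgaussian vector $x_i$, and $|\eta_i||x_i|^2/n\lesssim(\log d)/d$. A union bound gives $\|H\eta\|_\infty\lesssim d^{-1/2}\log^2d$.

Finally, $nQ((1-d^{-1/5})\sqrt{2\log n})\to0$. So with high probability $\gamma y_is_i\ge d^{-1/5}/2$ for all $i$, which exceeds both error terms. Since $\delta$ was arbitrary, the claim follows. ∎

The constant $2$ cannot be lowered. If $\mathrm{SNR}\le(2-\varepsilon)\log n$, then $nQ(\sqrt{\mathrm{SNR}})\to\infty$, and even the Bayes classifier makes mistakes with high probability.

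## 5 Concluding remarks

We showed that the Max-Cut relaxation clusters two Gaussians with unknown covariance from $(1/4+\varepsilon)d^2$ samples, and that one further projection gives exact recovery at the optimal signal-to-noise ratio. The proof relies on a gap in the spectrum of the solution, which persists when the solution is far from the planted matrix.

Our constant $K$ is not explicit, and we have not determined the smallest SNR at which the top eigenvector becomes informative for a given ratio $n/d^2$. Unequal cluster weights and more than two clusters also remain to be treated. The lower bound concerns this relaxation only, and leaves open whether another polynomial-time method can work with $o(d^2)$ samples at moderate SNR.

## References

[1] F. Bach and Z. Harchaoui. DIFFRAC: a discriminative and flexible framework for clustering. NIPS, 2007.

[2] A. S. Bandeira and A. Maillard. Exact threshold for approximate ellipsoid fitting of random points. 2023.

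[3] A. S. Bandeira, A. Maillard, S. Mendelson and E. Paquette. Fitting an ellipsoid to a quadratic number of random points. 2023.

[4] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.

[7] D. Davis, M. Díaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[8] I. Diakonikolas and D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT, 2022.

[9] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Annals of Statistics, 2024.

[10] Y. Fei and Y. Chen. Hidden integrality and semi-random robustness of SDP relaxation for sub-Gaussian mixture model. arXiv:1803.06510.

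[11] N. Flammarion, B. Palaniappan and F. Bach. Robust discriminative clustering with sparse regularizers. JMLR, 2017.

[12] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, 1985.

[13] J.-T. Hsieh, P. K. Kothari, A. Potechin and J. Xu. Ellipsoid fitting up to a constant. ICALP, 2023.

[14] D. Kane and I. Diakonikolas. A nearly tight bound for fitting an ellipsoid to Gaussian random points. COLT, 2023.

[15] C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. 2021.

[16] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. Annals of Statistics, 2000.

[17] T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. Preprint, 2026. Cited from memory.

[18] A. Montanari and B. Saeed. Universality of empirical risk minimization. COLT, 2022.

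[19] J. Saunderson, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. CDC, 2013.

[20] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[21] M. Tulsiani and J. Wu. Ellipsoid fitting up to constant via empirical covariance estimation. 2023.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] I. Zadik, M. J. Song, A. S. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
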